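# The Price of Separate Source and Channel Keys under Public Discussion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals observe a discrete memoryless source $(U,V)$ that is independent of the eavesdropper. They are connected by a discrete memoryless wiretap channel and may discuss in public without limit. Khisti, Diggavi and Wornell proposed generating one key from the source and another from the channel, and proved this optimal for two classes of channels. We determine exactly how much the method can lose. For every finite source with $I(U;V)>0$ and every positive bandwidth ratio, the supremum over finite channels of the capacity divided by the best rate of separate keys is $C_{\rm Wy}/I(U;V)$, where $C_{\rm Wy}$ is Wyner's common information. This factor is unbounded over binary symmetric sources. The proof constructs channels of arbitrarily small key capacity with which each source symbol yields almost $C_{\rm Wy}$ key bits. In contrast, separate keys are optimal whenever the key capacity of the channel is exactly zero. The main step is a direct-product converse that allows any number of rounds and adaptive channel inputs.

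## I. Introduction

Terminals that need a secret key can draw on two physical resources. One is a noisy channel, as in Wyner's wiretap model [2]. The other is a pair of correlated observations. Maurer [3] and Ahlswede and Csiszár [4] showed how public discussion turns either resource into a key. In particular, a source $(U,V)$ that is independent of the eavesdropper yields $I(U;V)$ bits per symbol.

Khisti, Diggavi and Wornell [1] studied terminals that hold both resources. With unlimited public discussion and $\beta$ source symbols per channel use, they proved [1, Theorem 3]

$$C_{\rm key}\le \max_{p_X}I(X;Y|Z)+\beta I(U;V).\tag{1}$$

They also showed that two separately generated keys attain (1) if $X\to Y\to Z$ or $Y\to X\to Z$. For other channels, one might expect separate keys to remain optimal, with the first term of (1) replaced by the key capacity of the channel. The two resources are independent, and the eavesdropper knows nothing about the source.

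We show that this expectation fails for every finite source whose common information $C_{\rm Wy}$, in the sense of Wyner [5], exceeds its mutual information. The worst-case loss over channels is exactly the factor $C_{\rm Wy}/I(U;V)$. To approach this factor, a channel must raise the yield of the source to almost $C_{\rm Wy}$ while yielding almost no key by itself. We construct such channels, with large alphabets.

Our channel hides a long common string at an unknown position of an array. The eavesdropper receives a list of candidates for the input and output, and this list limits how much the terminals can safely say. With the source, they locate the string within this limit. Without it, they cannot, even by spreading their discussion over many channel uses. Most of the paper proves this last statement.

In related work, [6]–[8] extend the results of [1] without public discussion. Wyner's quantity is known as the secret-key cost of forming a source [9], [10]. The easy half of our result applies the principle that formation cost bounds added value; see [11] for quantum channels. Activation of classical secret correlations is discussed in [12] and is raised again in [13], which proves that bound information exists. The strongest general converse reported in [15] is that of Gohari and Anantharam [14]. Remark 3 explains why it cannot give our result. We borrow instead from communication complexity: the decomposition into blockwise dense parts comes from [16], [17], and comparison with inputs having more intersections appears in Klauck's direct product theorem [18].

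Section II defines the problem and Section III states the results. Section IV gives the channel and the coding scheme. Section V bounds the key capacity of the channel alone. Section VI derives the worst-case loss, Section VII treats channels of zero key capacity, and Section VIII concludes.

## II. Problem Statement

Alphabets are finite and logarithms are to base two. The sender and receiver observe the two components of $\lfloor\beta n\rfloor$ independent samples of $(U,V)$, and each has private randomness. The sender uses a memoryless channel $W(y,z|x)$ a total of $n$ times. Before, between and after these uses, the terminals exchange any finite number of public messages, which form the transcript $F$. Each message and each input may depend on everything its author has seen. The receiver sees $Y^n$, and the eavesdropper sees only $(F,Z^n)$.

The terminals output keys $K,\hat K\in\mathcal K$, where $\log|\mathcal K|$ is at most linear in $n$. A rate $R$ is achievable if

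$$\Pr(K\ne\hat K)\to0,\qquad H(K)\ge nR-o(n),\qquad I(K;F,Z^n)=o(n).$$

The supremum of achievable rates is $C(W,\beta)$. Thus $C(W,0)$ is the key capacity of the channel alone, with public discussion. The best rate of separate keys is

$$C_{\rm sep}(W,\beta)=C(W,0)+\beta I(U;V).$$

We use the following standard fact [3], [4]. Any single protocol with $n$ channel uses and $n'$ source symbols gives, by repetition, reconciliation and privacy amplification,

$$C(W,n'/n)\ge\tfrac1n\big[H(K|F,Z^n)-H(K|\hat K)\big].\tag{2}$$

Wyner's common information is

$$C_{\rm Wy}=\min_{U\to Q\to V}I(U,V;Q)\ \ge\ I(U;V).\tag{3}$$

## III. Statement of Main Results

Fix a source with $I(U;V)>0$ and a number $0<\epsilon<C_{\rm Wy}/3$. Section IV defines channels $W_N$ that satisfy the following two bounds as $N\to\infty$.

**Lemma 1.** $C(W_N,N)\ge(C_{\rm Wy}-3\epsilon)N-o(N)$. This rate is achieved with independent uniform inputs.

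**Lemma 2.** $C(W_N,0)=O(N^{4/5})$.

### A. The worst-case loss

**Theorem 1.** Let $(U,V)$ be a finite source with $I(U;V)>0$, and let $\beta>0$.

(a) Every finite channel satisfies $C(W,\beta)\le C(W,0)+\beta C_{\rm Wy}$.

(b) For every $\delta>0$, some finite channel satisfies
$$C(W,0)\le\delta\qquad\text{and}\qquad C(W,\beta)\ge\beta C_{\rm Wy}-\delta .$$

**Corollary 1.** Under the same assumptions,
$$\sup_W\frac{C(W,\beta)}{C_{\rm sep}(W,\beta)}=\frac{C_{\rm Wy}}{I(U;V)}.$$
In particular, separate keys are optimal for all channels if and only if $C_{\rm Wy}=I(U;V)$.

### B. Channels of zero key capacity

**Theorem 2.** If $C(W,0)=0$, then $C(W,\beta)=\beta I(U;V)$ for every finite source and every $\beta$.

Thus the largest capacity among channels with $C(W,0)\le\delta$ tends to $\beta C_{\rm Wy}$ as $\delta\downarrow0$, but equals $\beta I(U;V)$ at $\delta=0$.

### C. Remarks

1. Let $U,V$ be uniform bits that differ with probability $p<1/2$. With $h_2$ the binary entropy, $I(U;V)=1-h_2(p)$, and [5] gives
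$$C_{\rm Wy}=1+h_2(p)-2h_2\big(\tfrac12(1-\sqrt{1-2p})\big).$$
The worst-case factor is about $1.64$ at $p=0.1$, $3.23$ at $p=0.25$ and $19.3$ at $p=0.45$. It diverges as $p\to1/2$.

2. Theorem 1 limits improvements of (1). Suppose that $C(W,\beta)\le\Phi(C(W,0))+\beta c$ for all $W$, where $\Phi(x)\to0$ as $x\to0$ and $c$ depends only on the source. Then $c\ge C_{\rm Wy}$, and this value suffices with $\Phi(x)=x$.

3. The source-model bound of [14] is
$$\Psi=\inf_{Z'}\Big\{I(X;Y|Z')+\max_{(Q,Q')\to(X,Y)\to(Z,Z')}\big[I(Q;Z'|Q')-I(Q;Z|Q')\big]\Big\}.$$
Adjoining $(U^N,V^N)$ raises $\Psi$ by at most $NI(U;V)$, since one may keep the same $Z'$. For $W_N$ with uniform input, Lemma 1 therefore forces $\Psi\ge(C_{\rm Wy}-I(U;V)-3\epsilon)N-o(N)$. When this coefficient is positive, $\Psi$ cannot give Lemma 2 even for uniform inputs.

## IV. Achievability: Coding Theorem

### A. Channel Construction

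Identify $\mathcal U$ and $\mathcal V$ with cyclic groups. Let $\mathcal T\subseteq\mathcal U^N\times\mathcal V^N$ consist of the pairs whose joint type is within $N^{-1/3}$ of $p_{UV}$ in total variation. Put

$$\begin{aligned}
&\gamma=\log|\mathcal U||\mathcal V|-H(U,V), &&\Gamma=\gamma+C_{\rm Wy}, &&\theta=(\Gamma-2\epsilon)N,\\
&L=\lfloor(C_{\rm Wy}-3\epsilon)N\rfloor, &&q=2^L, &&\ell=L+\lfloor\gamma N\rfloor,\\
&\eta=N^{-1/4}, &&k=2^{\lceil N^{1/4}\rceil}.
\end{aligned}\tag{4}$$

Note that $\theta-\ell\ge\epsilon N$. For $s\in[k]$, let $e(s)\in\{\pm1\}^m$ repeat each of the $\log k$ bits of $s$ exactly $\lceil N^{2/3}\rceil$ times. Then $m=o(N)$.

An input $X$ has three parts:

- an *address* $\mathsf R\in\mathcal U^N$;
- a *box* $\mathsf B_\sigma\in\{\pm1\}^m$ for every $\sigma\in\mathcal U^N\times\mathcal V^N$;
- an *array* $\mathsf A\in[q]^k$.

The output $Y$ has corresponding parts $\mathsf R'\in\mathcal V^N$, $(\mathsf B'_\sigma)$ and $\mathsf A'$. The channel makes the following independent random choices.

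1. It draws $\mathsf R'$ and a pointer $s\in[k]$ uniformly.
2. It sets $\mathsf A'_s=\mathsf A_s$ and draws the other entries of $\mathsf A'$ uniformly.
3. Call $\sigma$ *valid* if $(\mathsf R,\mathsf R')-\sigma\in\mathcal T$. For valid $\sigma$, the bit $\mathsf B'_{\sigma,j}$ equals $e_j(s)\mathsf B_{\sigma,j}$ with probability $(1+\eta)/2$. All other output boxes are uniform.

Write $\Theta=(s,\mathsf A_s)$ and $J=(X,Y,\Theta)$. Let $\mu$ be the law of $J$ under uniform input; we use the same letter for its products. The eavesdropper's output $Z$ is a list of $2^\ell$ triples. It contains $J$ at a uniformly random position, and its other entries are independent samples from $\mu$. This defines $W_N$.

Under $\mu$ and given $\Theta$, each of $X$ and $Y$ is uniform apart from its prescribed array entry. Let $\mu^\circ$ be the law obtained by treating every box as invalid. It has the same $(X,\Theta)$ and $(Y,\Theta)$ marginals as $\mu$, and it makes $X$ and $Y$ independent given $\Theta$.

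### B. Encoding and Decoding

We describe a protocol with one channel use and $N$ source symbols. The sender transmits a uniform $X$. The terminals publish the two components of

$$\sigma=(\mathsf R-U^N,\ \mathsf R'-V^N),$$

and the sender publishes $\mathsf B_\sigma$. The receiver multiplies this box bitwise by $\mathsf B'_\sigma$, decodes a pointer $\hat s$ by majority, and publishes $\hat s$. The keys are $K=\mathsf A_{\hat s}$ and $\hat K=\mathsf A'_{\hat s}$.

### C. Error Probability Analysis

The index $\sigma$ is valid exactly when $(U^N,V^N)\in\mathcal T$, which has probability $1-o(1)$. In that case, Hoeffding's inequality bounds the error in each bit of $\hat s$ by $\exp(-N^{1/6}/2)$. Hence $K=\hat K=\mathsf A_s$ with probability $1-o(1)$. By Fano's inequality, $H(K|\hat K)$ and $H(\mathsf A_s|K)$ are $o(N)$.

### D. Secrecy Analysis

The pair $\Omega=(\sigma,\mathsf A_s)$ is uniform, and $P(\Omega|J)=p_{UV}^N(U^N,V^N)$. Given $Z$, the true position in the list is uniform. So $P(\omega|Z)$ is the average of $P(\omega|j)$ over the entries $j$ of the list. Applying Jensen's inequality to the false entries gives

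$$\begin{aligned}I(\Omega;Z)&\le E\log\Big(1+2^{-\ell}q\,(|\mathcal U||\mathcal V|)^Np_{UV}^N(U^N,V^N)\Big)\\&\le2+E\big|\log p_{UV}^N(U^N,V^N)+NH(U,V)\big|=O(\sqrt N).\end{aligned}\tag{5}$$

Thus $H(\mathsf A_s|\sigma,Z)\ge L-O(\sqrt N)$. The rest of the transcript has $m+\log k=o(N)$ bits, so $H(K|F,Z)\ge L-o(N)$. Lemma 1 follows from (2). ∎

## V. Proof of the Upper Bound (Lemma 2)

Fix a large $N$ and a sequence of protocols that achieves a rate $R$ on $W_N$ without the source. Let $P$ be the induced law and put $T=(F,K)$. Constants in $O(\cdot)$ depend only on the source and $\epsilon$.

We first remove a set $S$ of channel uses that the eavesdropper can decode, and show that the key must come from the array entries $\Theta_i$. We then enlarge $S$ to a set $O$ outside which $T$ says little about these entries. Finally, the gap $\theta-\ell\ge\epsilon N$ forces $O\setminus S$ to be small.

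The following property of the boxes is proved in Appendix B.

**Lemma 3.** Fix a set $\Lambda$ of uses and a value of $\Theta_\Lambda$, and take expectations under $\mu$ given this value. Let $f(X_\Lambda),g(Y_\Lambda)\ge0$ have means at most $1$.

(a) $E[(fg)^{1/(1+\eta)}]\le1$.

(b) Let $\zeta\ge0$. Suppose that for each $I\subseteq\Lambda$ there are $D_I,D_I'\ge0$ with
$$E[f|X_I]\le2^{D_I},\qquad E[g|Y_I]\le2^{D'_I},\qquad D_I+D_I'\le\theta|I|+\zeta .$$
Then $E[fg]\le2^{|\Lambda|+\eta\Gamma\zeta/\epsilon}$, provided that $N$ exceeds a constant depending only on the source and $\epsilon$.

### A. Preliminaries

Write $A\lesssim B$ if $A\le B+O(n\log N)$ with probability tending to one as $n\to\infty$. Our basic tool is Markov's inequality with a union bound:

**(M)** If $E\,2^{A-B}\le1$ for each of $N^{O(n)}$ values of a parameter, then $A\lesssim B$ simultaneously for all these values.

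Quantities indexed by sets are always defined for fixed sets. Random sets are substituted afterwards, as (M) permits.

For collections $M,M'$ of components of $J^n$, put

$$d(M|M')=\log\frac{P(M|M',T)}{\mu(M|M')}.$$

A superscript $F$ means that $T$ is replaced by $F$. These densities obey the chain rule. By (M),

$$d(M|M')\gtrsim0,\qquad d^F(M|M')\gtrsim0,\qquad\log P(M|M')\lesssim\log P(M|M',M''),\tag{6}$$

where the last relation holds for arbitrary random variables. Bayes' rule gives

$$d(M|M')=d^F(M|M')+\log P(K|F,M,M')-\log P(K|F,M').\tag{7}$$

For $O\subseteq[n]$ and $I\subseteq O^c$, define

$$d_O(\cdot)=d(\cdot\,|J_O,\Theta^n),\qquad G_O(I)=d_O(X_I)+d_O(Y_I)-d_O(X_I,Y_I).$$

Fix values of $T$, $X^n$ and $Y^n$. Whether the sender's private randomness is consistent with them does not depend on $Y^n$. Whether the receiver's is consistent depends on neither $X^n$ nor $K$. Hence, with $\Lambda=O^c$ and $T_O=(T,J_O)$,

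$$P(T_O=t,\ J_\Lambda=(x,y,\vartheta))=w_t\,a_t(x)\,b_t(y)\,\mu(x,y,\vartheta),\tag{8}$$

where $w_t\ge0$, and $a_t,b_t\ge0$ have mean one under the uniform law. The same argument shows that $P(K|F,J^n)=P(K|F,X^n)$ and that $K\to(F,Y^n)\to\hat K$.

The factors $w_t,a_t,b_t$ do not depend on the channels used in $\Lambda$. Therefore **(8) remains a probability law if these uses are replaced by any other channels**. Independent uniform outputs give $\sum_tw_t=1$. Replacing $\mu$ by $\mu^\circ$ on $\Lambda$ gives a law $P_O^\circ$.

Let $r_0,r_X,r_Y$ be the log-likelihood ratios of $P$ to $P^\circ_O$ for $(T_O,\Theta^n)$, $(T_O,\Theta^n,X_\Lambda)$ and $(T_O,\Theta^n,Y_\Lambda)$, respectively. We drop the index $t$, and use a bar for the conditional mean under $\mu$ given $\Theta_\Lambda$. From (8),

$$\begin{gathered}d_O(X_\Lambda)=\log\frac a{\bar a}+r_X-r_0,\qquad d_O(Y_\Lambda)=\log\frac b{\bar b}+r_Y-r_0,\\ d_O(X_\Lambda,Y_\Lambda)=\log\frac{ab}{\bar a\bar b}-r_0.\end{gathered}\tag{9}$$

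So $G_O(\Lambda)=r_X+r_Y-r_0$. Each of $2^{-r_0}$, $2^{r_0-r_X}$ and $2^{r_0-r_Y}$ has mean at most one. Therefore

$$0\lesssim r_0\lesssim r_X,\,r_Y\lesssim G_O(\Lambda).\tag{10}$$

The same holds with $F$ in place of $T$.

### B. The Uses Decoded by the Eavesdropper

Let $S\subseteq[n]$ maximize $d^F(J_S)-\ell|S|$. Then

$$d^F(J_I|J_S)\le\ell|I|\qquad\text{for all }I\subseteq S^c.\tag{11}$$

Put $\kappa=-\log P(K|F,J_S)$. We claim that

$$-\log P(K|F,Z^n)\lesssim\kappa.\tag{12}$$

For a fixed set $S$, let the eavesdropper select one entry from each list indexed by $S$. She gives a selection $j_S$ probability $2^{d^F(j_S)}/\Sigma_S$, where $\Sigma_S$ normalizes. Group the selections by the set $I$ of lists in which the true position is chosen. Since false entries have law $\mu$,

$$E[\Sigma_S\mid F,J^n]\le\sum_{I\subseteq S}2^{\ell|S\setminus I|+d^F(J_I)}.$$

At the maximizing $S$, the right side is at most $2^{n+d^F(J_S)}$. By (M), her probability $\tilde P(J_S|F,Z^n)$ of selecting the true value satisfies $\log\tilde P\gtrsim0$. For each fixed set, $E[\tilde P(J_S|F,Z^n)/P(J_S|F,Z^n)]\le1$. So $\log P(J_S|F,Z^n)\gtrsim0$ as well. Now (12) follows from (6) and

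$$P(K|F,Z^n)\ge P(J_S|F,Z^n)\,P(K|F,Z^n,J_S).$$

### C. The Key Comes from the Arrays

Put $\kappa'=-\log P(K|F,J_S,\Theta^n)$. Fano's inequality gives $H(K|F,Y^n)=o(n)$, so $\log P(K|F,Y^n)\gtrsim0$. By (7), (6) and the identity $P(K|F,J^n)=P(K|F,X^n)$,

$$G_S(S^c)-G^F_S(S^c)=\kappa'+\log P(K|F,J_S,\Theta^n,Y^n)\gtrsim\kappa'.$$

Since $G^F_S(S^c)\gtrsim0$ by (10), we have $\kappa'\lesssim G_S(S^c)$.

Apply Lemma 3(a) to $f=2^{d_S(X_{S^c})}$ and $g=2^{d_S(Y_{S^c})}$. It shows that $(fg)^{1/(1+\eta)}2^{-d_S(X_{S^c},Y_{S^c})}$ has mean at most one under $P$ for each fixed $S$. Hence

$$\kappa'\lesssim G_S(S^c)\lesssim\eta\,d_S(X_{S^c},Y_{S^c})\lesssim\eta(\ell n+\kappa'),$$

where the last step uses (7), (6) and (11). Thus $\kappa'\lesssim2\eta\ell n$. By (7) and (6) again,

$$d(\Theta^n|J_S)\gtrsim\kappa-2\eta\ell n.\tag{13}$$

### D. Removing the Boxes

Call a set $O$ *flat*, at the realized outcome, if

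$$d_O(X_I,Y_I)\le\theta|I|\qquad\text{for all }I\subseteq O^c.$$

**Lemma 4.** Simultaneously for all flat $O$, $G_O(O^c)\lesssim0$.

*Proof.* Put $\Lambda=O^c$, $\phi(I)=d_O(X_I)$, $\psi(I)=d_O(Y_I)$ and $\zeta=\max_{I\subseteq\Lambda}G_O(I)\ge0$. Flatness and (6) give

$$\phi(I)+\psi(I)\le\theta|I|+\zeta,\qquad\zeta\lesssim\theta n.$$

We first split this joint constraint into one constraint for each terminal. This is an approximate form of Frank's discrete separation theorem [19]. For a vector $p$, write $p(I)=\sum_{i\in I}p_i$.

For $v\in\{0,1/N,\dots,1\}^\Lambda$, order $\Lambda$ by decreasing $v_i$, breaking ties by index. Let $\Delta^v_i$ and $\Delta'^v_i$ be the increments of $\phi$ and $\psi$ when $i$ is added to its predecessors. Conditionally on $(T_O,\Theta^n)$,

$$E\,2^{\phi(I)-\Delta^v(I)}\le\sum_{x_\Lambda}P(x_I)\prod_{i\in\Lambda\setminus I}P(x_i|x_{\text{predecessors of }i})=1.$$

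There are $N^{O(n)}$ triples $(O,I,v)$. So $0\lesssim\phi(I)\lesssim\Delta^v(I)$ for all of them, and likewise for $\psi$ and $\Delta'^v$. In particular, the negative entries of each increment vector have total magnitude $O(n\log N)$. The positive entries of $\Delta^v+\Delta'^v$ therefore sum to $O(nN)$.

The sets $I_j=\{i:v_i\ge j/N\}$ are initial segments of the order, so

$$\sum_iv_i(\Delta^v_i+\Delta'^v_i-\theta)=\frac1N\sum_{j=1}^N\big(\phi(I_j)+\psi(I_j)-\theta|I_j|\big)\le\zeta.$$

For arbitrary $u\in[0,1]^\Lambda$, round $u$ down to a grid vector $v$. Then $\sum_iu_i(\Delta^v_i+\Delta'^v_i-\theta)\le\zeta+O(n)$. By the minimax theorem, one convex combination of the pairs $(\Delta^v,\Delta'^v)$ satisfies this bound for every $u$, and in particular for indicator vectors. Take its positive parts and round up. We obtain nonnegative integer vectors $p,p'$ such that, for all $I\subseteq\Lambda$,

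$$\phi(I)\le p(I)+\xi,\qquad\psi(I)\le p'(I)+\xi,\qquad p(I)+p'(I)\le\theta|I|+\zeta+\xi.\tag{14}$$

Here $\xi=O(n\log N)$ is deterministic. The entries of $p$ and $p'$ sum to $O(nN)$, so there are $N^{O(n)}$ possible pairs.

Now fix $O$, a set $\Lambda_0\subseteq O^c$ and a pair $(p,p')$, and condition on $(T_O,\Theta^n)$. Let $\mathcal A$ be the event that the first inequality of (14) holds for all $I\subseteq\Lambda_0$. It depends only on $X_{\Lambda_0}$. Define $\mathcal B$ similarly from the second inequality. The functions

$$f=2^{\phi(\Lambda_0)}1_{\mathcal A},\qquad g=2^{\psi(\Lambda_0)}1_{\mathcal B}$$

satisfy Lemma 3(b) with $D_I=p(I)+\xi$, $D'_I=p'(I)+\xi$ and slack

$$\zeta'=2\xi+\max_I\big(p(I)+p'(I)-\theta|I|\big).$$

Consequently,

$$E_P\big[2^{G_O(\Lambda_0)}1_{\mathcal A\cap\mathcal B}\big]\le E_\mu[fg]\le2^{n+\eta\Gamma\zeta'/\epsilon}.$$

Apply (M), then substitute the pair from (14) and the set $\Lambda_0$ attaining $\zeta$. This gives $\zeta\lesssim(\eta\Gamma/\epsilon)(\zeta+3\xi)$. For large $N$ we have $\eta\Gamma/\epsilon\le1/2$, and so $\zeta\lesssim0$. ∎

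### E. Searching the Arrays

Put $h=nN^{-1/5}$.

**Lemma 5.** Simultaneously for all flat $O$, $d(\Theta^n|J_O)\lesssim2hL$.

We use reverse hypercontractivity for product spaces [20] in the following form. Let $\mathsf A$ have independent coordinates. Obtain $\mathsf A'$ by keeping each coordinate independently with probability $\rho$ and resampling it otherwise. Then, for $f,g\ge0$,

$$E[f(\mathsf A)g(\mathsf A')]\ge\|f\|_{1-\sqrt\rho}\,\|g\|_{1-\sqrt\rho}.\tag{15}$$

*Proof.* Let $\Lambda=O^c$. By Lemma 4 and (10), $r_0,r_X,r_Y\lesssim0$. From (8),

$$d(\Theta^n|J_O)=r_0+\log(\bar a\bar b)+\log\frac{w_{T_O}}{P(T_O)}\lesssim\log\bar a+\log\bar b,$$

because $\sum_tw_t=1$. We show that $\log\bar a\lesssim hL$. The proof for $\bar b$ is symmetric.

*1) Truncation.* Put $D=2\Gamma nN$, $a'=a\,1[a\le2^D]$ and $b'=b\,1[b\le2^D]$. Since $\bar a\le q^n$, relations (9), (10), (6) and flatness give $\log a\lesssim(\theta+L)n$. The same holds for $b$. Thus $a=a'$ and $b=b'$ at the realized point, with probability tending to one.

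Changing measure to $P^\circ_O$ shows that each of

$$2^{-r_X}1[a\le2^D]\,\bar a/\bar a',\qquad2^{-r_Y}1[b\le2^D]\,\bar b/\bar b',\qquad2^{-r_0}/\bar b$$

has mean at most one. Hence there is a deterministic $\xi=O(n\log N)$ such that, with probability tending to one, every flat $O$ satisfies $r_0\le\xi$ and

$$\bar a'\ge2^{-\xi}\bar a,\qquad\bar b'\ge2^{-\xi}\bar b,\qquad\bar b\ge2^{-\xi}.\tag{16}$$

For fixed $O$, call a pair $(t,\vartheta)$ *bad* if it satisfies (16) and $\bar a'\ge2^{n+2}q^h$. We will prove

$$P^\circ_O(\text{bad})\le N^{O(n)}k^{-h}.\tag{17}$$

This suffices. Indeed, $P(\text{bad},\,r_0\le\xi)\le2^\xi P_O^\circ(\text{bad})$, and $h\log k\ge nN^{1/20}$. For large $N$, the union over all $O$ therefore has vanishing probability. Outside that union, (16) gives $\log\bar a\le hL+\xi+n+2$.

*2) Decomposition.* Fix $t$, and index the array entries by $\Lambda\times[k]$. Start with the function $c=a'$. While $Ec>2^{-D}$, choose a set $\mathcal J$ of entries and a value $x_{\mathcal J}$ maximizing

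$$2^{-|\mathcal J|}E[c\mid\mathsf A_{\mathcal J}=x_{\mathcal J}],$$

and remove from $c$ the piece $c\,1[\mathsf A_{\mathcal J}=x_{\mathcal J}]$. Comparison with the empty set shows that $|\mathcal J|\le2D$. The pieces have disjoint supports, so they assign a set $\mathcal J(t,x)$ to each input $x$. Inputs in no piece receive the empty set.

Identify a pointer vector $s\in[k]^\Lambda$ with the set $\{(i,s_i)\}$. By maximality, conditioning on up to $n$ further entries raises the conditional mean of $c$ by a factor of at most $2^n$. So a piece of mean $\pi$ has conditional mean at most $\pi2^nq^{|s\cap\mathcal J|}$ given $\vartheta$. The final remainder has conditional mean at most $q^n2^{-D}\le1$. Let

$$a''(x)=a'(x)\,1\big[|s\cap\mathcal J(t,x)|>h\big].$$

For a bad pair, it follows that

$$\bar a''\ge\bar a'-1-2^nq^h\ge\bar a'/2\ge2^{-\xi-1}\bar a.\tag{18}$$

*3) Comparison with another channel.* On $\Lambda$, replace $W_N$ by a channel that copies each array entry independently with probability $\rho=N^{-2}$, and draws everything else uniformly. Let $P'$ be the resulting law (8). Let $\Pi$ be the set of copied entries, and let $\Pi_i,\mathcal J_i$ be the parts of $\Pi,\mathcal J$ in use $i$. Since (8) is normalized for each fixed $\Pi$, the entries of $\Pi$ remain independent with probability $\rho$ under $P'$.

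Let $\mathcal N$ count the pointer vectors $s\subseteq\Pi$ with $|s\cap\mathcal J(T_O,X_\Lambda)|>h$. Then

$$\mathcal N\le\sum_{I\subseteq\Lambda,\ |I|>h}\ \prod_{i\in I}|\mathcal J_i|\prod_{i\in\Lambda\setminus I}|\Pi_i|.$$

The first product is at most $(1+2D/n)^n=N^{O(n)}$. Since $\rho k\ge1$ for large $N$,

$$E_{P'}\mathcal N\le N^{O(n)}(\rho k)^{|\Lambda|-h}.\tag{19}$$

For a lower bound, condition on $s\subseteq\Pi$, which has probability $\rho^{|\Lambda|}$, and on the entries at $s$. Using $P^\circ_O(t,\vartheta)=w_t\,\mu(\vartheta)\,\bar a\bar b$, we get

$$E_{P'}\mathcal N\ge(\rho k)^{|\Lambda|}\sum_{(t,\vartheta)\text{ bad}}P_O^\circ(t,\vartheta)\,E[fg],\qquad f=a''/\bar a,\quad g=b'/\bar b.$$

In the last expectation, the remaining array entries are coupled as in (15). The addresses and boxes are independent and can be averaged out. By (16) and (18), $f$ and $g$ are bounded by $2^{D+\xi}$ and have means in $[2^{-\xi-1},1]$. Hence

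$$\|f\|_{1-1/N}\ge\big(2^{-(D+\xi)/N}Ef\big)^2\ge N^{-O(n)},$$

and likewise for $g$. Now (15) gives

$$E_{P'}\mathcal N\ge N^{-O(n)}(\rho k)^{|\Lambda|}P^\circ_O(\text{bad}).$$

Comparing with (19) and using $\rho^{-h}\le N^{2n}$ proves (17). ∎

### F. Equivocation Analysis

Let $O\supseteq S$ maximize $d(J_O,\Theta^n)-\theta|O|$. Then $O$ is flat, and $d(J_O|J_S,\Theta^n)\ge\theta|O\setminus S|$. Expanding $d(J_O,\Theta^n|J_S)$ in two orders gives

$$\begin{aligned}d(\Theta^n|J_S)+\theta|O\setminus S|&\le d(J_O|J_S)+d(\Theta^n|J_O)\\&\lesssim\ell|O\setminus S|+\kappa+2hL,\end{aligned}$$

where the second line uses (7), (11) and Lemma 5. Substituting (13) cancels $\kappa$ and leaves

$$\epsilon N|O\setminus S|\lesssim2\eta\ell n+2hL=O(nN^{4/5}).$$

Each $\Theta_i$ takes $kq=2^{O(N)}$ values. By the chain rule, (6) and Lemma 5,

$$d(\Theta^n|J_S)\lesssim|O\setminus S|\log(kq)+d(\Theta^n|J_O)\lesssim O(nN^{4/5}).$$

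With (12) and (13), this shows that $-\log P(K|F,Z^n)=O(nN^{4/5})$ outside an event of probability $\delta_n\to0$. That event contributes at most $\delta_n\log(|\mathcal K|/\delta_n)=o(n)$ to $H(K|F,Z^n)$. Therefore $R=O(N^{4/5})$, which proves Lemma 2. ∎

## VI. The Worst-Case Loss

### A. Proof of Theorem 1

For (a), we use Wyner's synthesis theorem in total variation [5], [21]. For every $\delta>0$, a shared uniform string of $\beta n(C_{\rm Wy}+\delta)$ bits lets the terminals locally generate sequences whose joint law is within $o(1)$ of the source law.

Take protocols achieving a rate $R$ with the source. Let the sender publish such a string, and run the protocols on the synthesized sequences. The error probability still vanishes. Since $\log|\mathcal K|$ is at most linear in $n$, the quantity $H(K|F,Z^n)$ changes by $o(n)$. Conditioning also on the published string lowers it by at most the length of that string. Thus (2) gives $C(W,0)\ge R-\beta(C_{\rm Wy}+\delta)$, which proves (a).

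For (b), choose $\epsilon<C_{\rm Wy}/3$ with $3\beta\epsilon<\delta$. Take $N\ge\beta$ and put $\tau=\beta/N$. Let $W$ act as $W_N$ with probability $\tau$, and otherwise give both receivers an erasure symbol.

The terminals can simulate $n$ uses of $W$ with public coins and $\tau n+o(n)$ uses of $W_N$, except with vanishing probability. The coins reveal only the erasure pattern, which the eavesdropper of $W$ sees anyway. Hence

$$C(W,0)\le\tau C(W_N,0)=O(\beta N^{-1/5}).$$

With the source, the sender transmits uniform inputs and the receiver announces the unerased uses. All but $o(n)$ of these can be allotted $N$ source symbols each. Lemma 1 then gives $C(W,\beta)\ge\beta(C_{\rm Wy}-3\epsilon)-o(1)$ as $N\to\infty$. Taking $N$ large proves (b). ∎

### B. Proof of Corollary 1

By Theorem 1(a) and (3),

$$\frac{C(W,\beta)}{C_{\rm sep}(W,\beta)}\le\frac{C(W,0)+\beta C_{\rm Wy}}{C(W,0)+\beta I(U;V)}\le\frac{C_{\rm Wy}}{I(U;V)}.$$

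The channels of Theorem 1(b) approach this value as $\delta\to0$. ∎

## VII. Channels of Zero Key Capacity

We prove Theorem 2 by accepting a key only on a rare event, in the spirit of advantage distillation [3], [22]. The source alone achieves $\beta I(U;V)$. Suppose that some rate $R>\beta I(U;V)+2\delta$ is achievable, with $\delta>0$. We show that $C(W,0)>0$.

Let $P$ be the law of the length-$n$ protocol. Let $\mathcal E$ be the event that $K=\hat K$ and that the information density of the two source sequences is at most $n(\beta I(U;V)+\delta)$. Then $P(\mathcal E)\to1$.

Run the same protocol on independent, locally generated sequences with the correct marginals. The resulting law satisfies

$$\tilde P\ge\pi_nP(\cdot\,|\mathcal E),\qquad\pi_n=P(\mathcal E)\,2^{-n(\beta I(U;V)+\delta)}.$$

The sender then publishes a uniformly random function from $\mathcal K$ to strings of $m_n=\lceil n(\beta I(U;V)+2\delta)\rceil$ bits, together with its value at $K$. The receiver announces whether its value at $\hat K$ agrees. If it does not, both replace their keys by a fixed symbol.

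The new keys differ with probability at most $2^{-m_n}$, so the subtracted entropy in (2) is $O(n2^{-m_n})$. Conditional entropy is concave in the joint law. The equivocation of the sender's new key is therefore at least

$$\pi_n\big(H_P(K|F,Z^n,\mathcal E)-m_n\big)\ge\pi_n\big(nR-m_n-o(n)\big).$$

This is at least a positive constant times $n\pi_n$, and $2^{-m_n}/\pi_n\to0$. The right side of (2) is thus positive for some $n$, so $C(W,0)>0$. ∎

## VIII. Conclusions

With unlimited public discussion and a source independent of the eavesdropper, separate source and channel keys always achieve the fraction $I(U;V)/C_{\rm Wy}$ of capacity. For each finite source, no larger fraction can be guaranteed over all finite channels.

Our alphabets are doubly exponential in $N$. The worst-case loss for channels with small alphabets is not determined here, nor is the loss when the eavesdropper also observes a source sequence.

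## Appendix A: Common Information Lemma

The following is a form of the strong converse for Wyner's common information; compare [23].

**Lemma 6.** There is $\delta>0$, depending only on the source and $\epsilon$, with the following property for every length $M$. Let $f,g\ge0$ be functions on $\mathcal U^M$ and $\mathcal V^M$ with uniform means at most one, and suppose that $\max f\cdot\max g\le2^{(\Gamma-\epsilon)M}$. Let $\mathcal T_\delta$ be the set of pairs with joint type within $\delta$ of $p_{UV}$. Then, under the uniform law,
$$E[fg\,1_{\mathcal T_\delta}]\le2^{-\delta M}.$$

*Proof.* Suppose the bound fails. Give $(\tilde U^M,\tilde V^M)$ the law proportional to $fg1_{\mathcal T_\delta}$. This law is at most $2^{\delta M}$ times a product law, so $I(\tilde U^M;\tilde V^M)\le\delta M$. Its largest atom gives

$$H(\tilde U^M,\tilde V^M)\ge M\big(H(U,V)-C_{\rm Wy}+\epsilon-\delta\big).$$

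Let $j$ be uniform on $[M]$ and put $Q=(j,\tilde U^{j-1},\tilde V^{j-1})$. The law of $(\tilde U_j,\tilde V_j)$ is within $\delta$ of $p_{UV}$. By the chain rule,

$$I(\tilde U_j;\tilde V_j|Q)\le\delta,\qquad H(\tilde U_j,\tilde V_j|Q)\ge H(U,V)-C_{\rm Wy}+\epsilon-\delta.$$

Carathéodory's theorem reduces $Q$ to at most $|\mathcal U||\mathcal V|+2$ values while preserving this law and these two quantities. If the lemma failed for every $\delta$, a subsequential limit would satisfy $U\to Q\to V$ and $I(U,V;Q)\le C_{\rm Wy}-\epsilon$. This contradicts (3). ∎

## Appendix B: Proof of Lemma 3

For a function of uniform signs with Fourier expansion $\varphi=\sum_\alpha\hat\varphi(\alpha)\chi_\alpha$, Bonami's inequality [24, Chapter 9] states that

$$\sum_\alpha\eta^{|\alpha|}\hat\varphi(\alpha)^2\le\|\varphi\|_{1+\eta}^2.\tag{20}$$

In one channel use, the density of $\mu$ relative to $\mu^\circ$ is $1+\omega$, where

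$$\omega=\sum_{\alpha\ne\emptyset}c_\alpha\,\chi_\alpha(\mathsf B)\chi_\alpha(\mathsf B').$$

Here $\alpha$ ranges over sets of box bits. The coefficient $c_\alpha$ depends on the addresses and the pointer. It equals $\pm\eta^{|\alpha|}$ if every box met by $\alpha$ is valid, and zero otherwise.

*(a)* Condition on all addresses and arrays. Cauchy–Schwarz and (20) give $E[\varphi\varphi']\le\|\varphi\|_{1+\eta}\|\varphi'\|_{1+\eta}$ for functions of the two terminals' box bits. Take $\varphi=f^{1/(1+\eta)}$ and $\varphi'=g^{1/(1+\eta)}$. Given $\Theta_\Lambda$, the sender's addresses and arrays are independent of the receiver's. Averaging over them and applying Jensen's inequality proves (a).

*(b)* Expanding $\prod_{i\in\Lambda}(1+\omega_i)$ gives

$$E[fg]=\sum_{I\subseteq\Lambda}\Phi_I,\qquad\Phi_I=E_{\mu^\circ}\Big[fg\prod_{i\in I}\omega_i\Big].$$

We have $\Phi_\emptyset\le1$. Fix $I\ne\emptyset$, and average $f$ and $g$ over everything except the addresses and boxes in $I$. The resulting functions are bounded by $2^{D_I}$ and $2^{D'_I}$. Let $f_\alpha(\mathsf R_I)$ and $g_\alpha(\mathsf R'_I)$ be their Fourier coefficients in the box bits.

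Each $\alpha$ contributing to $\Phi_I$ meets a box $\sigma_i$ in every use $i\in I$. Its coefficient vanishes unless all these boxes are valid. Put

$$\pi=\max_{(\sigma_i)}E\big[f_\emptyset\,g_\emptyset\,1[\sigma_i\text{ is valid for all }i\in I]\big]\le1.$$

The two address vectors are independent. By Cauchy–Schwarz, with $0/0=0$, the contribution of $\alpha$ has magnitude at most

$$\eta^{|\alpha|}\Big(\pi\;E\frac{f_\alpha^2}{f_\emptyset}\;E\frac{g_\alpha^2}{g_\emptyset}\Big)^{1/2}.$$

By (20), $\sum_\alpha\eta^{|\alpha|}f_\alpha^2\le(2^{\eta D_I}f_\emptyset)^{2/(1+\eta)}$. Therefore

$$\sum_\alpha\eta^{|\alpha|}E\frac{f_\alpha^2}{f_\emptyset}\le2^{2\eta D_I}E f_\emptyset^{(1-\eta)/(1+\eta)}\le2^{2\eta D_I},$$

and likewise for $g$. A second application of Cauchy–Schwarz gives

$$|\Phi_I|\le\sqrt\pi\;2^{\eta(D_I+D'_I)}.$$

If $\zeta\le\epsilon N|I|$, then $D_I+D_I'\le(\Gamma-\epsilon)N|I|$. For large $N$, any concatenation of members of $\mathcal T$ lies in $\mathcal T_\delta$. Lemma 6, applied after translating by $(\sigma_i)$, gives $\pi\le2^{-\delta N|I|}$. Hence $|\Phi_I|\le1$ once $\eta\Gamma\le\delta/2$.

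If $\zeta>\epsilon N|I|$, then $D_I+D_I'\le\Gamma\zeta/\epsilon$, so $|\Phi_I|\le2^{\eta\Gamma\zeta/\epsilon}$. Summing over the $2^{|\Lambda|}$ sets $I$ proves (b). ∎
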